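# Weighted Linearly Representable Submodular Functions: Parallel Minimization with Large Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A submodular function is *linearly representable* (LR) if it is a sum of rank functions of subspace families, each applied to a set or to its complement. Gurjar and Rathi minimized such functions in RNC with few random bits, and the recent NC algorithm for linear matroid intersection removes the randomness. In these results a rank function can be weighted only by repeating it, so the weights must be polynomially bounded. We allow nonnegative rational weights written in binary. The underlying field is $\mathbb Q$ or a fixed finite field.

We give a deterministic minimization algorithm that uses polynomially many processors and time $\kappa\cdot\mathrm{polylog}$. Here $\kappa$ is the number of reals needed to generate all the weights with small integer coefficients. Minimization is therefore in NC for integer weights of quasi-polynomial size, and for polylogarithmically many distinct weights of any size. The exponent of $\kappa$ cannot be lowered unless the NC hierarchy collapses.

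For *symmetric* functions, we show that a minimizer among the nonempty proper subsets can be found in NC with no restriction on the weights. In particular, global minimum cut in hypergraphs with binary weights is in NC.

**Keywords and phrases** Submodular Minimization, Parallel Algorithms, Scaling, Hypergraph Minimum Cut

## 1 Introduction

A function $f\colon 2^E\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq E$. Cut functions, coverage functions and matroid rank functions are the standard examples. Polynomial-time minimization algorithms are known even when $f$ is given only by a value oracle [9, 11].

**Parallel complexity of submodular minimization.** In the oracle model, an algorithm making polynomially many queries needs polynomially many rounds [1]. Fast parallel algorithms must therefore use an explicit description of the function. Gurjar and Rathi [10] considered sums of rank functions of subspace families, applied to $S$ or to $\bar S:=E\setminus S$. Their main theorem finds a minimizer of such a function in RNC, using $O(\log^2 N)$ random bits on instances of size $N$.

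Since then, Chatterjee, Ghosh, Gurjar, Raj and Thierauf [2] have put bipartite matching and linear matroid intersection in NC (see also [14]). A short reduction then puts the problem of [10] in NC too. We recall it in Section 3.1 and claim no novelty for it.

**Large weights.** These algorithms treat a weight $c$ as $c$ copies of a rank function, so their work grows polynomially with $c$. For this reason the separation oracle of [10] requires a polynomially bounded denominator.

More is known for graph cuts. Minimum $(s,t)$-cut with binary capacities is P-complete [8]. Capacity scaling [5], combined with a parallel algorithm for unary capacities [13, 2], solves it in time proportional to the bit length, up to polylogarithmic factors. Global minimum cut in undirected graphs is in NC for arbitrary weights, by Karger and Motwani [12].

Neither argument applies directly to rank functions. Capacity scaling uses the fact that a residual network is again a network. The algorithm of [12] uses the fact that a graph has few near-minimum cuts, and this already fails for a single hyperedge.

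### Our contributions

Throughout, $\mathbb F$ is $\mathbb Q$ or a fixed finite field. A family of subspaces $\{V_e\subseteq\mathbb F^n\}_{e\in E}$, given by spanning vectors, has the rank function $r(S)=\dim\sum_{e\in S}V_e$.

▶ **Definition 1** (Weighted LR functions). *A weighted LR function is given by $k$ families of subspaces of $\mathbb F^n$ with rank functions $r_1,\dots,r_k$, a number $\ell\le k$, and rational weights $c_1,\dots,c_k\ge0$ written in binary. Its value is*
$$f(S)=\sum_{j\le\ell}c_j\,r_j(S)+\sum_{j>\ell}c_j\,r_j(\bar S).$$

The class of [10] is the case $c_1=\dots=c_k=1$. We write $L$ for the input length and put $N=\max\{k,n,|E|\}+2$.

▶ **Definition 2** (Dimension of the weights). *The dimension $\kappa$ of the weights is the least positive integer for which there are reals $\lambda_1,\dots,\lambda_\kappa$ such that every $c_j$ is a combination of them with integer coefficients in $[-N,N]$.*

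The dimension is at most the number of distinct weights. For $B$-bit integer weights it is at most $\lceil B/\log_2N\rceil$, as one sees by writing them in base $N$.

▶ **Theorem 3** (Weighted LR minimization). *A minimizer of a weighted LR function, and a description of all its minimizers, can be found deterministically with $\mathrm{poly}(L)$ processors in time $\kappa\cdot\mathrm{polylog}(L)$. The algorithm is given neither $\kappa$ nor the $\lambda_i$.*

*In particular, the problem is in NC for integer weights up to $2^{\mathrm{polylog}(N)}$, and for $\mathrm{polylog}(N)$ distinct weights of arbitrary size.*

The main theorem of [10], in its derandomized form, is the case $\kappa=1$. For quasi-polynomial weights, repeating the families would need quasi-polynomially many processors. The linear dependence on $\kappa$ is essentially the best possible.

▶ **Theorem 4** (Dependence on $\kappa$). *Finding a minimizer of a weighted LR function is P-hard when $\kappa$ is unrestricted. If it can be done with $\mathrm{poly}(L)$ processors in time $\kappa^{1-\varepsilon}\,\mathrm{polylog}(L)$ for some constant $\varepsilon>0$, then $\mathrm{NC}=\mathrm{NC}^i$ for some $i$.*

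Call $f$ *symmetric* if $f(S)=f(\bar S)$ for all $S$. The empty set minimizes such a function, so the natural problem is to minimize over nonempty proper subsets. Queyranne [18] gave a sequential algorithm for this problem. We show that its parallel complexity does not depend on $\kappa$.

▶ **Theorem 5** (Symmetric functions). *Given a symmetric weighted LR function with $|E|\ge2$, a set minimizing it over all $\emptyset\ne S\subsetneq E$ can be found in NC, for arbitrary weights.*

**Techniques and related ideas.** We maintain a lattice of sets that contains all minimizers, and we shrink it using approximate solutions. This framework comes from strongly polynomial submodular minimization [11, 4]. Lattices generated by sets of small value also appear in [6].

The additional observation here is that rank functions are integral. If $f$ varies little on a lattice, every heavily weighted rank function is exactly modular on it. The heavy terms then merge into one small modular term, and what remains rounds to an instance with small weights. We count the rounds with a variant of a lemma of Goemans, used by Radzik [19] to analyze Newton's method.

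For symmetric functions we guess long stretches of this process and check their steps in parallel. The analysis uses partitions all of whose unions are near-minimum cuts. Exact versions of such partitions occur in Cunningham's decomposition theory [3] and among the flowers of Oxley, Semple and Whittle [17].

### Further applications

Theorem 5 extends the result of [12] from graphs to hypergraphs. We know of no earlier NC algorithm for this case.

▶ **Corollary 6.** *A global minimum cut of a hypergraph with nonnegative rational weights written in binary can be found in NC.*

Theorem 3 extends the separation oracle of [10] to quasi-polynomial common denominators. It also extends their test for packing branchings to quasi-polynomial capacities. Section 5 gives the details.

## 2 Preliminaries

Matrix rank [15], transitive closure, sorting, and arithmetic on binary rationals (including iterated sums and rounding) are in NC. We write $m=|E|$, and $[\,\cdot\,]$ denotes an indicator.

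### 2.1 Lattices of sets

A *lattice* is a nonempty family of subsets of $E$ closed under union and intersection. We use the standard description of lattices by arcs.

Add two new elements $\sigma,\tau$ to $E$, and put $S^+=S\cup\{\sigma\}$ for $S\subseteq E$. The set $S$ *violates* an arc $(u,v)$ on $E\cup\{\sigma,\tau\}$ if $u\in S^+$ and $v\notin S^+$. For a nonempty family $\mathcal F$, let $D(\mathcal F)$ be the set of arcs violated by no member. Let $\langle\mathcal F\rangle\supseteq\mathcal F$ be the lattice of sets that violate no arc of $D(\mathcal F)$.

▶ **Lemma 7.** *Let $\mathcal F$ be a nonempty subfamily of a lattice $\mathcal L$. Then $\langle\mathcal F\rangle\subseteq\mathcal L$. If $h$ is submodular on $\mathcal L$ and $h\le\min_{\mathcal L}h+K$ on $\mathcal F$, then $h\le\min_{\mathcal L}h+(N^2-1)K$ on $\langle\mathcal F\rangle$.*

**Proof.** Let $S\in\langle\mathcal F\rangle$. For $u\in S^+$ and $v\notin S^+$, the arc $(u,v)$ is not in $D(\mathcal F)$, so some $T_{uv}\in\mathcal F$ violates it. Then
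$$S=\bigcup_{u\in S^+}\ \bigcap_{v\notin S^+}T_{uv}\in\mathcal L.$$
This expression has $(|S|+1)(m-|S|+1)\le N^2-1$ operands. The function $h-\min_{\mathcal L}h$ is nonnegative and submodular, so it is subadditive under both union and intersection. ◀

In particular $\langle\mathcal L\rangle=\mathcal L$, and we store a lattice as $D(\mathcal L)$. From any arc set defining $\mathcal L$, one obtains $D(\mathcal L)$ by adding all arcs $(u,\sigma)$ and $(\tau,u)$ and taking the reflexive transitive closure. Hence lattices can be intersected, and tested for inclusion, in NC.

Let $P_0$ be the smallest member of $\mathcal L$. The elements lying in some but not all members split into *classes*: two of them share a class if no member separates them. For a class $X$, let $I_X$ be the smallest member containing $X$.

Number the classes $X_1,\dots,X_p$ by nondecreasing $|I_X|$. Any other class $X'\subseteq I_X$ has $I_{X'}\subsetneq I_X$ and so precedes $X$. It follows that all the sets
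$$P_i=P_0\cup X_1\cup\dots\cup X_i$$
are members, and $P_p$ is the largest one. Every member $S$ is the union of $P_0$ and the sets $I_X$ with $X\subseteq S$. All of these objects can be read off from $D(\mathcal L)$ in NC.

Finally, put $\operatorname{osc}(\mathcal L)=\max_{\mathcal L}f-\min_{\mathcal L}f$.

### 2.2 Linear matroid intersection

▶ **Lemma 8** ([2]). *Given two matrices over $\mathbb F$ with columns indexed by the same set, the maximum size of an index set that is independent in both can be computed in NC.*

A small finite field may first be replaced by an extension of polynomial size, which does not change the matroids. Using the earlier randomized algorithm [16] in place of Lemma 8 gives randomized versions of our algorithms.

## 3 Parallel algorithm for weighted LR minimization

Write $f=\sum_jc_jg_j$, where $g_j(S)$ is $r_j(S)$ or $r_j(\bar S)$. Each $g_j$ is submodular, is nondecreasing or nonincreasing, and takes values in $\{0,\dots,n\}$. We first treat small weights and then reduce the general problem to that case.

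### 3.1 The special case of small weights

▶ **Lemma 9.** *Let $h(S)=\sum_ja_jg_j(S)+\sum_{e\in S}b_e$, where $a_j\ge0$ and $b_e$ are integers given in unary. Given a lattice $\mathcal L$ and a unary integer $K\ge0$, one can compute in NC the lattice $\langle\mathcal F\rangle$, where*
$$\mathcal F=\{S\in\mathcal L: h(S)\le\min\nolimits_{\mathcal L}h+K\}.$$

**Proof.** We first compute $\min_{2^E}h$. The function $[e\in S]$ is a rank function, and $-[e\in S]=[e\in\bar S]-1$. By repeating families and taking direct sums, as in [10], we can write $h(S)$ as $\rho_1(S)+\rho_2(\bar S)$ plus a known constant. Here $\rho_1$ and $\rho_2$ are rank functions of families with spanning sets $B_{1,e}$ and $B_{2,e}$.

Form two matrices whose columns are indexed by the triples $(e,y_1,y_2)$ with $y_1\in B_{1,e}$ and $y_2\in B_{2,e}$. This column is $y_1$ in the first matrix and $y_2$ in the second. By the matroid intersection theorem [20], Lemma 8 returns the minimum of $\dim W_1+\dim W_2$ over all sets $T$ of triples. Here $W_1$ is spanned by the columns of the first matrix in $T$, and $W_2$ by the columns of the second matrix outside $T$.

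This number equals $\min_S(\rho_1(S)+\rho_2(\bar S))$. For one inequality, given $S$, let $T$ consist of the triples with $e\in S$. For the other, given $T$, let $S=\{e:B_{1,e}\subseteq W_1\}$. If $e\notin S$, some $y_1\in B_{1,e}$ lies outside $W_1$. Then no triple $(e,y_1,y_2)$ is in $T$, so $B_{2,e}\subseteq W_2$.

Next we add arcs as penalties. For distinct $u,v\in E$, the indicator of violating $(u,v)$ is
$$[S\cap\{u,v\}\ne\emptyset]-[v\in S],\tag{1}$$
and the first term is a rank function. For the remaining arcs the indicator is $[u\in S]$, $[v\in\bar S]$ or a constant.

Choose a polynomially bounded $M>\max h-\min h+K$. For an arc set $A$, let $\nu(A)$ be the minimum over $2^E$ of $h$ plus $M$ times the number of violated arcs of $A$. We have just shown how to compute $\nu(A)$ in NC.

With $D=D(\mathcal L)$, we have $\nu(D)=\min_{\mathcal L}h$. Some member of $\mathcal F$ violates $(u,v)$ if and only if
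$$\nu\big(D\cup\{(\sigma,u),(v,\tau)\}\big)\le\nu(D)+K.$$
Testing all pairs in parallel gives $D(\mathcal F)$. ◀

### 3.2 Reduction to the special case

The following lemma describes one round of the algorithm. It remains valid if $N$ is replaced by any larger polynomially bounded integer.

▶ **Lemma 10.** *Given $f$ and a lattice $\mathcal L$, one can decide in NC whether $f$ is constant on $\mathcal L$. One can also compute in NC a lattice $\Phi(\mathcal L)\subseteq\mathcal L$ that contains every minimizer of $f$ on $\mathcal L$ and satisfies*
$$\operatorname{osc}(\Phi(\mathcal L))\le\operatorname{osc}(\mathcal L)/N.$$

**Proof.** For $S\in\mathcal L$, define
$$\hat g_j(S)=g_j(P_0)+\sum_{i:\,X_i\subseteq S}\big(g_j(P_i)-g_j(P_{i-1})\big),\qquad d_j(S)=g_j(S)-\hat g_j(S).$$

▷ **Claim 11.** *The function $d_j$ is submodular on $\mathcal L$ and takes values in $\{0,\dots,n\}$. It vanishes on $\mathcal L$ if and only if it vanishes at every $I_X$.*

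*Proof.* The function $\hat g_j$ is modular, so $d_j$ is submodular. Write
$$g_j(S)-g_j(P_0)=\sum_i\big(g_j(S\cap P_i)-g_j(S\cap P_{i-1})\big).$$
The $i$-th term is zero if $X_i\not\subseteq S$. Otherwise it is at least $g_j(P_i)-g_j(P_{i-1})$, by submodularity applied to $S\cap P_i$ and $P_{i-1}$. Thus $d_j\ge0$.

Monotonicity gives $\hat g_j\ge\min\{g_j(P_0),g_j(P_p)\}\ge0$, so $d_j\le n$. The last assertion holds because $d_j$ is subadditive under union and $d_j(P_0)=0$. ◁

By the claim, we can compute in NC the set $J$ of indices for which $d_j$ does not vanish on $\mathcal L$. Put $w_i=f(P_i)-f(P_{i-1})$. On $\mathcal L$ we have
$$f(S)=f(P_0)+\sum_{i:\,X_i\subseteq S}w_i+\sum_{j\in J}c_jd_j(S).\tag{2}$$
Let $\Delta$ be the maximum of $0$, the numbers $|w_i|$, and the weights $c_j$ with $j\in J$. We claim that
$$\Delta\le N\operatorname{osc}(\mathcal L).\tag{3}$$
Clearly $|w_i|\le\operatorname{osc}(\mathcal L)$. If $j\in J$, integrality gives a set $S\in\mathcal L$ with $d_j(S)\ge1$. For this set, (2) yields
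$$c_j\le f(S)-f(P_0)+\sum_i|w_i|\le(p+1)\operatorname{osc}(\mathcal L),$$
which proves (3).

By (2) and (3), $f$ is constant on $\mathcal L$ exactly when $\Delta=0$. In that case put $\Phi(\mathcal L)=\mathcal L$. Otherwise let $\delta=\Delta/N^6$ and
$$h(S)=\sum_{i:\,X_i\subseteq S}\lfloor w_i/\delta\rfloor+\sum_{j\in J}\lfloor c_j/\delta\rfloor\,d_j(S).$$
The rounded coefficients have absolute value at most $N^6$. Expand each $d_j$, and represent each class by one of its elements. This shows that on $\mathcal L$, up to a constant, $h$ has the form required by Lemma 9 with polynomially bounded coefficients. Since $m+kn\le N^2$, we have
$$0\le f(S)-f(P_0)-\delta h(S)\le N^2\delta\qquad\text{for all }S\in\mathcal L.\tag{4}$$

Apply Lemma 9 with $K=N^2$, and let $\Phi(\mathcal L)=\langle\mathcal F\rangle$. By (4), every minimizer of $f$ on $\mathcal L$ lies in $\mathcal F$. By Lemma 7, $h$ varies by at most $(N^2-1)N^2$ on $\Phi(\mathcal L)$. Using (4) and then (3),
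$$\operatorname{osc}(\Phi(\mathcal L))\le N^4\delta=\Delta/N^2\le\operatorname{osc}(\mathcal L)/N.\qquad◀$$

**Proof of Theorem 3.** Start with $\mathcal L_0=2^E$, and put $\mathcal L_{t+1}=\Phi(\mathcal L_t)$ until $f$ is constant on the current lattice. That lattice consists exactly of the minimizers, and its smallest member is the minimal minimizer. Only an arc set passes from one round to the next, so the numbers involved do not grow.

It remains to show that there are fewer than $8\kappa$ rounds. Suppose that $o_t=\operatorname{osc}(\mathcal L_t)$ is positive for all $0\le t<8\kappa$. Since $o_{t+1}\le o_t/N$, we have $o_t>(N-1)\sum_{t<t'<8\kappa}o_{t'}$. Therefore the $N^{8\kappa}$ sums
$$\sum_{t<8\kappa}\alpha_to_t,\qquad\alpha_t\in\{0,\dots,N-1\},$$
are distinct.

On the other hand, each $o_t$ is a difference of two values of $f$. It is thus an integer combination of $\lambda_1,\dots,\lambda_\kappa$ with coefficients of absolute value at most $knN\le N^3$. As $\kappa\le k<N$, the sums above are integer combinations with coefficients of absolute value at most $8N^5$. There are at most $(16N^5+1)^\kappa<N^{8\kappa}$ such combinations, because $N\ge3$. This is a contradiction. ◀

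### 3.3 The dependence on $\kappa$

We adapt the idea of Goldschlager, Shaw and Staples [8], assigning one weight to each level of a circuit.

**Proof of Theorem 4.** Take a monotone circuit with constant inputs and $s$ gates of fan-in two. Suppose its gates have levels in $\{1,\dots,d\}$ that increase along every wire. Let $E$ be the set of gates, and put $z_g=[g\in S]$. For a circuit input $a$, let $z_a$ be its value.

For a gate $g$ with inputs $a$ and $b$, put $W_g=(5s)^{d-\mathrm{level}(g)}$. Put $\theta_g=1$ if $g$ is an AND gate and $\theta_g=3$ if it is an OR gate. Define
$$f(S)=\sum_gW_g\,z_g\big(2(1-z_a)+2(1-z_b)-\theta_g\big).$$
By (1), this is a weighted LR function up to an additive constant. Its weights have dimension at most $d$.

The factor in parentheses is an odd integer, and it is negative exactly when $g$ outputs $1$ on $(z_a,z_b)$. If $z_g$ disagrees with that output, flipping $z_g$ lowers the term of $g$ by at least $W_g$. At most $2s$ wires leave $g$, so the other terms rise by at most $2s\cdot2W_g/(5s)<W_g$. Hence the unique minimizer is the set of gates that evaluate to $1$.

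P-hardness now follows from that of the monotone circuit value problem [7].

For the second statement, take a uniform $\mathrm{NC}^i$ circuit and make it monotone by computing every gate together with its negation. The reduction runs in $\mathrm{NC}^2$ and gives $\kappa=O(\log^is)$. The assumed algorithm would place $\mathrm{NC}^i$ in $\mathrm{NC}^{\lceil(1-\varepsilon)i\rceil+c}$, with $c$ independent of $i$. For all large $i$ this class lies in $\mathrm{NC}^{i-1}$, so the hierarchy collapses. ◀

## 4 Parallel algorithm for symmetric functions

If $f$ is symmetric, then $2f(S)=\sum_jc_j(r_j(S)+r_j(\bar S))$. After doubling $f$ and subtracting a constant, we may assume that
$$f=\sum_{j=1}^kc_jq_j,\qquad q_j(S)=r_j(S)+r_j(\bar S)-r_j(E),\qquad c_1\ge\dots\ge c_k\ge c_{k+1}:=0.$$
Each $q_j$ is symmetric and submodular, with values in $\{0,\dots,n\}$. Applying submodularity to $S$ and $\bar T$ gives *posimodularity*:
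$$q_j(S)+q_j(T)\ge q_j(S\setminus T)+q_j(T\setminus S).$$

### 4.1 Near-minimum cuts

A *cut* is a nonempty proper subset of $E$. Let $\mu$ be the minimum of $f$ over cuts, and call $x(S)=f(S)-\mu$ the *excess* of a cut $S$. Complementary cuts have the same excess. We use two rules for cuts $S$ and $T$:

- If they contain a common element and miss a common element, then $x(S\cap T)$ and $x(S\cup T)$ are at most $x(S)+x(T)$.
- If neither contains the other, then $x(S\setminus T)\le x(S)+x(T)$.

An *$\varepsilon$-flower* is a partition of $E$ into four nonempty parts such that every union of one, two or three parts has excess at most $\varepsilon$.

Given four distinct elements $a_1,\dots,a_4$, called *pins*, a set is *pinned* if it contains $a_1,a_2$ and misses $a_3,a_4$. The pinned sets form a lattice $\mathcal P$ of cuts.

▶ **Lemma 12.** *There is an absolute constant $C\ge1$ with the following property. Let $(Q_1,\dots,Q_4)$ be an $\varepsilon$-flower with $a_i\in Q_i$. If $S,T,U$ are pinned and have excess at most $\varepsilon$, then $x(S\triangle T\triangle U)\le C\varepsilon$.*

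**Proof.** We apply the first rule a bounded number of times. Call $X\subseteq Q_i$ *good* if $x(X\cup W)=O(\varepsilon)$ whenever $W$ is a union of one or two of the other three parts.

The union of two good subsets of $Q_i$ is good, by the first rule with the same $W$. The complement in $Q_i$ of a good set is good, by symmetry. So a fixed Boolean combination of good subsets of $Q_i$ is good.

To show that $X$ is good, it suffices to check a single part $W=Q_j$. Indeed, for $l\notin\{i,j\}$,
$$X\cup Q_j\cup Q_l=(X\cup Q_j)\cup(Q_j\cup Q_l),\qquad X\cup Q_l=(X\cup Q_j\cup Q_l)\cap(Q_i\cup Q_l).$$
In each operation the operands share a part and miss the fourth part. Repeating the first identity from $X\cup Q_l$ gives the remaining choice of $W$.

Now choose $j\in\{1,2\}\setminus\{i\}$ and $l\in\{3,4\}\setminus\{i\}$. In the identity
$$(S\cap Q_i)\cup Q_j=\big(S\cap(Q_i\cup Q_j)\big)\cup Q_j,$$
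all operands contain $a_j$ and miss $a_l$. Thus $S\cap Q_i$ is good, and so are $T\cap Q_i$ and $U\cap Q_i$.

Let $Y=S\triangle T\triangle U$. This set is pinned, and each $Y_i=Y\cap Q_i$ is good. We have
$$Y=\big[(Q_1\cup Y_2)\cup(Q_1\cup Y_3)\cup(Q_1\cup Y_4)\big]\cap\big[(Y_1\cup Q_2\cup Q_4)\cup(Y_3\cup Q_2)\big].$$
All operands miss $a_3$. Those in the first bracket contain $a_1$, those in the second contain $a_2$, and both brackets contain $a_1$. Hence $x(Y)=O(\varepsilon)$. ◀

For disjoint sets $Z_1,Z_2,Z_3$ and $H\subseteq\{1,2,3\}$, write $Z_H=\bigcup_{\alpha\in H}Z_\alpha$.

▶ **Lemma 13.** *Let $(Z_1,\dots,Z_4)$ be an $\varepsilon$-flower and let $c_j>2\varepsilon$. Then $q_j$ takes a single value $\gamma_j$ on all unions of one, two or three parts. Moreover, for all $T\subseteq Z_4$ and $H\subseteq\{1,2,3\}$,*
$$\gamma_j\le q_j(T\cup Z_1)\qquad\text{and}\qquad q_j(T\cup Z_H)\le q_j(T\cup Z_1).$$

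**Proof.** Write $q=q_j$. For any ordering $\alpha,\beta,\beta',\alpha'$ of the four indices, submodularity and symmetry give
$$q(Z_\alpha\cup Z_\beta)+q(Z_\alpha\cup Z_{\beta'})\ge q(Z_\alpha)+q(Z_{\alpha'}).$$
The same inequality for $f$ has slack at most $2\varepsilon$. That slack is a combination of nonnegative integer slacks with the weights as coefficients. Since $c_j>2\varepsilon$, equality holds for $q$.

By symmetry, the left side is unchanged if we exchange the pairs $\{\alpha,\alpha'\}$ and $\{\beta,\beta'\}$. Hence $q(Z_\alpha)+q(Z_{\alpha'})=q(Z_\beta)+q(Z_{\beta'})$ for all three pairings. This forces $q$ to have one value $\gamma_j$ on the four parts. The equalities then give the same value on unions of two parts, and symmetry gives it on unions of three.

Put $\varphi(H)=q(T\cup Z_H)$. Let $\alpha\in H$ and $\beta\in\{1,2,3\}\setminus H$. Apply submodularity and posimodularity to $T\cup Z_H$ and $Z_\alpha\cup Z_\beta$. They give, respectively,
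$$\varphi(H\cup\{\beta\})\le\varphi(H),\qquad\varphi(H\setminus\{\alpha\})\le\varphi(H).$$
The six nonempty proper subsets of $\{1,2,3\}$ are connected by such moves in both directions. So $\varphi$ is constant on them, and it is no larger on the two remaining subsets. Finally, posimodularity gives
$$\varphi(\{1\})+\varphi(\{2,3\})\ge q(Z_1)+q(Z_2\cup Z_3)=2\gamma_j.\qquad◀$$

### 4.2 The algorithm

In the rest of this section we enlarge $N$ so that it exceeds $2k$, $n$, $m$, $5$ and $C^3$. We write $\Phi^9$ for nine successive applications of Lemma 10.

Fix the pins, and let $\mathcal L\subseteq\mathcal P$ be a lattice. Let $Z=(Z_1,Z_2,Z_3)$ be a triple of distinct classes of $\mathcal L$, with union $Z_{123}$, and let $0\le i\le k$. Define $\mathcal M(Z,i)$ to be the lattice of minimizers of $q_1+\dots+q_i$ among the pinned sets $S$ with $S\cap Z_{123}=Z_1$. Put
$$\mathcal K(Z,i)=\{(S\setminus Z_1)\cup Z_H:\ S\in\mathcal M(Z,i),\ H\subseteq\{1,2,3\}\}.$$

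This is a sublattice of $\mathcal P$, and it can be computed in NC. Lemma 9 with $K=0$ gives $D(\mathcal M(Z,i))$. We keep its arcs that have both ends outside $Z_{123}$, and add all arcs inside each $Z_\alpha$. Note that $\mathcal K(Z,0)\supseteq\mathcal L$.

The lattice $\mathcal K(Z,i)$ is a guess for what repeated use of $\Phi$ would reach after dealing with the $i$ heaviest terms. A *phase* checks all these guesses at once:

1. For all $Z$ and $i$ in parallel, compute $\mathcal K(Z,i)$ and $\Phi^9(\mathcal K(Z,i))$.
2. Let $i(Z)$ be the largest index such that $\Phi^9(\mathcal K(Z,i))\subseteq\mathcal K(Z,i+1)$ for all $i<i(Z)$.
3. Replace $\mathcal L$ by its intersection $\mathcal L'$ with all the lattices $\Phi^9(\mathcal K(Z,i))$ having $i\le i(Z)$.

Suppose that $\mathcal L$ contains every minimizer of $f$ on $\mathcal P$. By induction on $i$, so do $\mathcal K(Z,i)$ and $\Phi^9(\mathcal K(Z,i))$ for all $i\le i(Z)$. Hence so does $\mathcal L'$.

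For every choice of pins in parallel, the algorithm starts from $\mathcal P$ and runs $\lceil\log_2m\rceil$ phases. It stops early if fewer than three classes remain. From the final lattice it lists the sets
$$P_0,\qquad P_p,\qquad I_X\cup I_{X'},\qquad I_X\setminus X,\tag{5}$$
where $X$ and $X'$ range over the classes and may be equal. All of these sets are cuts. The algorithm outputs the best cut among all the listed sets and all singletons. This is an NC computation.

### 4.3 Correctness

Let $S^*$ be a minimum cut of least cardinality. Singletons are tested directly, so we may assume $|S^*|\ge2$. By symmetry its complement also has at least two elements.

Among all partitions $(Q_1,\dots,Q_4)$ into nonempty parts with $Q_1\cup Q_2=S^*$, choose one that is an $\varepsilon^*$-flower with $\varepsilon^*$ as small as possible. Then $\varepsilon^*>0$, because $Q_1$ is a cut with fewer elements than $S^*$. We follow the run whose pins satisfy $a_i\in Q_i$. Every lattice $\mathcal L$ in this run contains $S^*$.

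▶ **Lemma 14.** *Suppose that a phase turns $\mathcal L$, which has $p\ge3$ classes, into $\mathcal L'$. Then $x\le\varepsilon^*/N$ on $\mathcal L'$, or $\mathcal L'$ has at most $p/2+1$ classes.*

**Proof.** For a triple $Z$ of distinct classes of $\mathcal L$, put $\eta(Z)=\max_Hx(S^*\triangle Z_H)$. Fix a triple $Z$ minimizing this quantity, and let $\xi=\max\{\eta(Z),\varepsilon^*\}$.

Put $A=S^*\setminus Z_{123}$. Every set $A\cup Z_H$ has excess at most $\xi$. For nonempty proper $H$, the set $Z_H$ is a difference of two incomparable sets of this form, so $x(Z_H)\le2\xi$. The first rule, applied to $Z_1\cup Z_2$ and $Z_2\cup Z_3$, gives $x(Z_{123})\le4\xi$.

Thus $(Z_1,Z_2,Z_3,E\setminus Z_{123})$ is a $4\xi$-flower. Lemma 13 applies to every term with $c_j>8\xi$, and we call these terms *heavy*. The other terms contribute at most $8N^2\xi$ to $f(Z_1)$. Therefore
$$\mu-8N^2\xi\ \le\ \sum_{j\text{ heavy}}c_j\gamma_j\ \le\ \mu+4\xi.\tag{6}$$

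▷ **Claim 15.** *Let $S\in\mathcal K(Z,0)$, and let $i\ge1$ satisfy $c_i>Nx(S)+9N^2\xi$. Then $S'=(S\setminus Z_{123})\cup Z_1$ has $q_j(S')=\gamma_j$ for all $j\le i$, and $S\in\mathcal K(Z,i)$.*

*Proof.* For some $H$ we have $S'=S\triangle Z_H=S\triangle S^*\triangle(S^*\triangle Z_H)$. Lemma 12 gives $x(S')\le C\max\{x(S),\xi\}$. By (6),
$$\sum_{j\text{ heavy}}c_j\big(q_j(S')-\gamma_j\big)\le x(S')+8N^2\xi\le Nx(S)+9N^2\xi<c_i.$$
By Lemma 13, each difference $q_j(S')-\gamma_j$ is a nonnegative integer. The terms $j\le i$ are heavy and have $c_j\ge c_i$, so their differences vanish. By Lemma 13 again, no set with the same intersection with $Z_{123}$ has a smaller value of any of these $q_j$. Hence $S'\in\mathcal M(Z,i)$. ◁

Let $i^*$ be the number of weights greater than $N^4\xi$, and let $i\le i^*$. Claim 15 with $S=S^*$ shows that $S^*\in\mathcal K(Z,i)$. It also shows that the lower bounds $\gamma_j$, for $j\le i$, are attained simultaneously. So every member of $\mathcal M(Z,i)$ attains them.

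By Lemma 13, every $S\in\mathcal K(Z,i)$ then has $q_j(S)\le\gamma_j$ for $j\le i$. Together with (6), this gives
$$x(S)\le4\xi+N^2c_{i+1}\qquad\text{for all }S\in\mathcal K(Z,i).\tag{7}$$
These conclusions are immediate when $i=0$.

If $i<i^*$, the right side of (7) is at most $N^3c_{i+1}$. Every $S\in\Phi^9(\mathcal K(Z,i))$ therefore has $x(S)\le c_{i+1}/N^6$. Since $\xi<c_{i+1}/N^4$, Claim 15 puts $S$ in $\mathcal K(Z,i+1)$. This proves that $i(Z)\ge i^*$.

For $i=i^*$, the right side of (7) is at most $N^7\xi$. As $\mathcal L'\subseteq\Phi^9(\mathcal K(Z,i^*))$, we obtain
$$x\le\xi/N^2\qquad\text{on }\mathcal L'.$$
If $\xi\le N\varepsilon^*$, the first alternative of the lemma holds.

Otherwise $\xi=\eta(Z)>N\varepsilon^*$. Every class of $\mathcal L'$ is a union of classes of $\mathcal L$. Suppose that three classes of $\mathcal L'$ are single classes of $\mathcal L$, and let $Z'$ be this triple. Each of them is the symmetric difference of two members of $\mathcal L'$. At most three applications of Lemma 12 give
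$$\eta(Z')\le C^3\max\{\xi/N^2,\varepsilon^*\}\le C^3\xi/N<\eta(Z),$$
contrary to the choice of $Z$. So all but at most two classes of $\mathcal L'$ contain at least two classes of $\mathcal L$. Their number is therefore at most $p/2+1$. ◀

▶ **Lemma 16.** *Let $S^*\in\mathcal L\subseteq\mathcal P$. If $\mathcal L$ has at most two classes, or if $x\le\varepsilon^*/N$ on $\mathcal L$, then $S^*$ occurs in the list (5).*

**Proof.** Call a class $X\subseteq S^*$ *maximal* if $I_X$ is maximal under inclusion among the classes contained in $S^*$. Then $S^*$ is the union of $P_0$ and the sets $I_X$ with $X$ maximal. Removing any maximal classes from $S^*$ leaves a member of $\mathcal L$.

If there are at most two maximal classes, or if $S^*=P_p$, then $S^*$ is listed. Otherwise, $x\le y:=\varepsilon^*/N$ on $\mathcal L$. Let $Y$ be the first class not contained in $S^*$, so that $I_Y\subseteq S^*\cup Y$. If $I_Y$ contains all maximal classes, then $S^*=I_Y\setminus Y$ is listed.

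In the remaining case there are distinct maximal classes $X,X',X''$ with $X\not\subseteq I_Y$. Then $T=(S^*\cup Y)\setminus X$ is a member of $\mathcal L$. Consider the partition
$$\big(X,\quad S^*\setminus X,\quad Y,\quad E\setminus(S^*\cup Y)\big).$$
Up to complementation, it has seven cuts. Four of them are members of $\mathcal L$, namely $S^*$, $S^*\setminus X$, $S^*\cup Y$ and $T$. Two more are $X=S^*\setminus T$ and $Y=T\setminus S^*$, which have excess at most $2y$ by the second rule.

The last cut is $X\cup Y$. By the second rule, both
$$X\cup X'=(S^*\setminus X'')\setminus\big(S^*\setminus(X\cup X')\big)\qquad\text{and}\qquad X'\cup Y=T\setminus(S^*\setminus X')$$
have excess at most $2y$. By the first rule, their union has excess at most $4y$. The second rule then bounds the excess of $X\cup Y=(X\cup X'\cup Y)\setminus(S^*\setminus X)$ by $5y$.

The partition is thus a $5y$-flower whose first two parts make up $S^*$. Since $5y<\varepsilon^*$, this contradicts the choice of $\varepsilon^*$. ◀

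**Proof of Theorem 5.** Once $x\le\varepsilon^*/N$ holds on the current lattice, it holds on all later ones. Until then, by Lemma 14, each phase at least halves the quantity $p-2$. The final lattice therefore satisfies the hypothesis of Lemma 16. So $S^*$ is among the listed cuts, and the output is a minimum cut. ◀

## 5 Variants and Applications

### 5.1 Variants

**Containment constraints.** The proof of Theorem 3 works from any initial lattice. The same bounds therefore hold under constraints $S_0\subseteq S\subseteq S_1$ and under implications $u\in S\Rightarrow v\in S$. Running it once for each constraint $e\in S$ minimizes over nonempty sets.

**High precision for arbitrary weights.** After $t$ rounds, every set in the current lattice has value at most $\min f+N^{-t}(\max f-\min f)$. Thus additive error $2^{-\mathrm{polylog}(N)}(\max f-\min f)$ is achievable in NC for every value of $\kappa$.

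**Separation oracle for a linear polymatroid.** Let $r$ be a rank function and let $\beta\ge0$ be a rational vector. We must decide whether $\beta(S)\le r(S)$ for all $S$, and otherwise find a violated constraint. A coordinate $\beta_e>n$ gives one immediately. Otherwise we minimize
$$r(S)-\beta(S)=r(S)+\sum_e\beta_e[e\in\bar S]-\beta(E).$$
By Theorem 3, this is in NC if the coordinates have a quasi-polynomial common denominator. It is also in NC if they take polylogarithmically many distinct values.

### 5.2 Applications

**Proof of Corollary 6.** For a nonempty hyperedge $F$, the function $r_F(S)=[S\cap F\ne\emptyset]$ is a rank function. The hyperedge is cut exactly when $r_F(S)+r_F(\bar S)-1$ equals $1$, and this expression is $0$ otherwise. The weighted cut function is therefore a symmetric weighted LR function up to a constant, and Theorem 5 applies. ◀

In the same way, Theorem 5 covers every nonnegative combination of connectivity functions of matroids represented over $\mathbb F$.

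**Packing of branchings.** Suppose the arcs of a digraph have nonnegative integer capacities $u$, and we require $t_i$ branchings with nonempty root set $R_i$ for each $i$. Apply Edmonds' theorem [20, Theorem 53.1] to the corresponding multigraph. It says that a packing exists if and only if every nonempty vertex set $S$ satisfies
$$u(\delta^{\mathrm{in}}(S))+\sum_it_i\,[S\cap R_i\ne\emptyset]\ \ge\ \sum_it_i.$$
By (1), the left side is a weighted LR function up to a constant. So existence can be decided in NC when the capacities and multiplicities are at most quasi-polynomial.

## 6 Discussion

The parallel time needed to minimize a weighted LR function is governed by the dimension of its weights, and for symmetric functions the global problem is in NC for all weights.

Two limitations remain. Our algorithms return minimizing sets and optimal values, but not a point of the base polyhedron certifying optimality. It would be useful to compute such a point within the same bounds. We also need all rank functions to be represented over one field. We do not know whether a sum of rank functions over fields of different characteristics can be minimized in NC, even with unit weights.

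## References

1. D. Chakrabarty, Y. Chen, and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474, 2021.
2. A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, and T. Thierauf. Bipartite matching is in NC. ECCC Report TR26-100, revision 2, 2026.
3. W. H. Cunningham. Decomposition of submodular functions. *Combinatorica*, 3, 1983.
4. D. Dadush, L. A. Végh, and G. Zambelli. Geometric rescaling algorithms for submodular function minimization. *Mathematics of Operations Research*, 46, 2021.
5. J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19, 1972.
6. M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In *IPCO*, 2017.
7. L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9, 1977.
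8. L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21, 1982.
9. M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1, 1981.
10. R. Gurjar and R. Rathi. Linearly representable submodular functions: An algebraic algorithm for minimization. In *ICALP*, 61:1–61:15, 2020.
11. S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM*, 48, 2001.
12. D. R. Karger and R. Motwani. An NC algorithm for minimum cuts. *SIAM Journal on Computing*, 26, 1997.
13. R. M. Karp, E. Upfal, and A. Wigderson. Constructing a perfect matching is in random NC. *Combinatorica*, 6, 1986.
14. S. Kopparty and S. Saraf. On the CGGRT criterion for detecting bipartite perfect matchings in NC. arXiv:2607.15554, 2026.
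15. K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica*, 7, 1987.
16. H. Narayanan, H. Saran, and V. V. Vazirani. Randomized parallel algorithms for matroid union and intersection, with applications to arborescences and edge-disjoint spanning trees. *SIAM Journal on Computing*, 23, 1994.
17. J. Oxley, C. Semple, and G. Whittle. The structure of the 3-separations of 3-connected matroids. *Journal of Combinatorial Theory, Series B*, 92, 2004.
18. M. Queyranne. Minimizing symmetric submodular functions. *Mathematical Programming*, 82, 1998.
19. T. Radzik. Newton's method for fractional combinatorial optimization. In *FOCS*, 1992.
20. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
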